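# Stationary policy evaluation with a binary observed state: sharp joint dependence on mixing and overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax mean-squared error for estimating a stationary policy value from one stationary behavior trajectory of length $T$ in a partially observed Markov decision process with a binary observed state and $h\ge2$ hidden states. Both policies are known and depend only on the observed state. Rewards lie in $[0,1]$, action likelihood ratios are at most $L=e^\zeta$, and both induced kernels contract total variation by $e^{-1/t_0}$, where $t_0\ge1$. The risk has order
$$\min\Big\{1,\ t_0\,L^{4h-2}\big(1+t_0\min\{\zeta,1\}\big)^{8h-9}\big/\,T\Big\},$$
with constants depending only on $h$. For two hidden states and $\zeta\ge1$ this is $\min\{1,L^6t_0^8/T\}$. The previous lower and upper bounds had orders $1/T$ and $t_0^{12}(L^7+t_0)/T$. The upper bound comes from fitting square roots of weighted observed-path frequencies. With $d\ge3$ observed states, we show that the exponent of $L$ is exactly $d(2h-1)$, and we bound the exponent of $t_0$ from both sides without determining it.

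## 1 Introduction

This paper finds how the minimax risk of stationary policy evaluation depends jointly on trajectory length, mixing and overlap when the observed state is binary. A known behavior policy randomizes actions using the observed state, while a hidden state also affects rewards and transitions. The goal is the long-run mean reward of a known target policy.

The starting point is CausalSmith [2026, Theorem 2], which treats binary observed states, hidden states and actions. With contraction factor $\alpha=e^{-1/t_0}$, likelihood-ratio bound $L=e^\zeta$ and $T\ge12$, it places the minimax risk between
$$\frac1{1024\,T}\qquad\text{and}\qquad\Big(\frac{1+\alpha}{1-\alpha}\Big)^{12}\,\frac{112\{13L^7+2/(1-\alpha)\}+2}{T}.\tag{1}$$
This settles the power of $T$. For $t_0\ge1$, however, the two sides differ by a factor of order $t_0^{12}(L^7+t_0)$, so they leave open how much data a given accuracy requires.

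We close this gap. Under the same assumptions, for all $t_0\ge1$, $\zeta\ge0$ and $T\ge1$, the risk is within universal constant factors of
$$\min\Big\{1,\ t_0\,L^6\big(1+t_0\min\{\zeta,1\}\big)^7\big/\,T\Big\}.$$
Theorem 2 gives the corresponding formula for every hidden alphabet of size $h\ge2$, with constants depending only on $h$. For $d\ge3$ observed states, its bounds match in $L$ and $T$ and differ by a power of $t_0$.

The improvement comes from using the path of the observed state. Extrapolation to stationarity is hardest when the chain moves slowly. Changes of the observed state are then rare, so their probabilities can be estimated with small absolute error. We show that each of the most heavily weighted terms in the extrapolation either contains enough such changes or can be reduced to shorter terms.

Sections 2–4 cover earlier work, the model and the theorems. Sections 5 and 6 interpret the results and state what remains open. Appendix A proves the supporting lemmas, and Appendix B deduces the theorems.

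## 2 Related work

The closest result is (1). Its estimator fits a contracting four-state realization to seven weighted reward moments, and its analysis multiplies the characteristic polynomials of two realizations. We borrow both ideas. Our estimator fits different moments in a different metric, and it uses six action ratios per window in the binary class when $\zeta\ge1$. The lower bound in (1) uses coincident policies and a chain that mixes in one step, so it does not grow with $t_0$ or $L$.

Hu and Wager [2023] obtain the minimax rate $T^{-2/(2+t_0\zeta)}$ when the number of hidden states is unrestricted. Partial-history importance weighting is their method. The resetting action in our lower bound also comes from their construction. Here the alphabets are fixed and the parameters $t_0$ and $L$ vary.

Uehara et al. [2023] and Zhang and Jiang [2024] give guarantees for discounted or finite-horizon values under coverage conditions on the hidden state. Jajoo [2026] and Luo et al. [2026] prove lower bounds exponential in the horizon for episodic problems with history-dependent logging. Our dynamics are time-homogeneous, our policies are memoryless, and we assume no rank or hidden-state coverage condition.

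Several tools are classical:

- Dimension counts showing that short words determine a function of a Markov chain go back to Blackwell and Koopmans [1957] and Gilbert [1959]; see also Paz [1971]. Lemma 1 is a quantitative argument of this kind.
- Fitting square roots follows minimum Hellinger distance estimation [Beran, 1977].
- The last step of Lemma 2 uses a projection identity familiar from Mori [1965].
- Perturbing the far end of a tridiagonal matrix preserves its low-order moments, as in Gaussian quadrature [Golub and Welsch, 1969]. Our testing family uses this device.

## 3 Setup and assumptions

Laws are rows and functions are columns. The observed state $X_t$ lies in $\mathcal X=\{0,\dots,d-1\}$ and the hidden state $H_t$ takes $h$ values, where $d,h\ge2$. The joint state $S_t=(X_t,H_t)$ takes $n=dh$ values. The action $A_t$ lies in a finite set containing $\{0,1\}$, and the reward $Y_t$ lies in $[0,1]$. The data are $(X_t,A_t,Y_t)_{t\le T}$.

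Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ **depend only on $d$ and $h$**.

Let $\mathcal F_t^-$ be generated by $S_t$ and all earlier joint states, actions and rewards. The known behavior and target policies $b(a\mid x)$ and $e(a\mid x)$ induce joint-state transition matrices $P_b$ and $P_e$. For a stochastic matrix $P$, let $\mathrm{Dob}(P)$ be the largest total-variation distance between two rows, which equals its total-variation contraction factor. Put $\alpha=e^{-1/t_0}$ and $L=e^\zeta$.

**Assumption 1 (Time-homogeneous kernel).** Given $\mathcal F_t^-$ and $A_t$, the pair $(Y_t,S_{t+1})$ has law $K(\cdot\mid S_t,A_t)$.

**Assumption 2 (Assignment through the observed state).** $\Pr(A_t=a\mid\mathcal F_t^-)=b(a\mid X_t)$.

**Assumption 3 (Stationary start).** $S_1$ follows the stationary law $\pi_b$ of $P_b$.

**Assumption 4 (Action overlap).** $e(a\mid x)\le L\,b(a\mid x)$ for all $a,x$.

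**Assumption 5 (Behavior contraction).** $\mathrm{Dob}(P_b)\le\alpha$.

**Assumption 6 (Target contraction).** $\mathrm{Dob}(P_e)\le\alpha$.

**Definition 1 (Experiment class).** The class $\mathcal M_T^{(d,h)}(t_0,\zeta)$ contains all experiments $(K,b,e)$ satisfying Assumptions 1–6.

With $d=h=2$ and binary actions, this is the class in (1).

**Definition 2 (Target value).** The estimand is $\theta=\pi_er_e$. Here $\pi_e$ is the stationary law of $P_e$, and $r_e(s)$ is the mean reward in state $s$ when the action is drawn from $e$.

## 4 Main results

The results involve a window length and an effective mixing scale,
$$N=d(2h-1),\qquad \tau=1+t_0\min\{\zeta,1\}.$$

The *fiber* $x$ is the set of joint states with observed coordinate $x$. Write $\mathbf 1_x$ for its indicator and $D_x=\operatorname{diag}(\mathbf 1_x)$. A word $w=x_0\cdots x_k$ over $\mathcal X$ has $k+1$ letters and $k$ steps. A step is a *switch* if the letter changes, and a *stay* otherwise.

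An *$\varepsilon$-contracting realization* is a triple $(\nu,P,r)$, where $\nu$ is a joint-state law, $P$ is stochastic with $\mathrm{Dob}(P)\le1-\varepsilon$, and $r\in[0,1]^n$. Its *value* is $\pi r$, where $\pi$ is the stationary law of $P$.

**Definition 3 (Path moments).** The moments of a realization are
$$p(w,f)=\nu D_{x_0}PD_{x_1}\cdots PD_{x_k}f,\qquad f\in\{\mathbf 1,r\}.$$
The index set $\mathcal I$ contains $(w,\mathbf 1)$ for $k\le N$ and $(w,r)$ for $k\le N-1$. For nonnegative arrays indexed by $\mathcal I$, set
$$\operatorname{dist}_\varepsilon(p,p')=\max_{\mathcal I}\Big|\sqrt{p+\varepsilon^4}-\sqrt{p'+\varepsilon^4}\Big|.$$

Let $\rho_t=e(A_t\mid X_t)/b(A_t\mid X_t)$, with $0/0=0$.

**Algorithm 1 (Square-root path estimator $\hat\theta_T$).**

1. With $1/0=\infty$, set
$$m=\max\{1,\lfloor\min(t_0,1/\zeta)\rfloor\},\qquad \varepsilon=1-\alpha^m,\qquad n_T=\lfloor(T-1)/(Nm)\rfloor.$$
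If $n_T=0$, return $0$.
2. For $w=x_0\cdots x_k$, form the scores
$$Z_t(w,\mathbf 1)=\prod_{i=0}^k\mathbb 1\{X_{t+im}=x_i\}\prod_{j=t}^{t+km-1}\rho_j,\qquad Z_t(w,r)=Z_t(w,\mathbf 1)\,\rho_{t+km}Y_{t+km}.$$
For each index in $\mathcal I$, let $\hat p$ be the average score over $t=1+iNm$, $0\le i<n_T$.
3. From a fixed dense sequence of $\varepsilon$-contracting realizations, take the first whose objective $\operatorname{dist}_\varepsilon(\hat p,p)$ is within $1/T$ of the infimum. Return its value.

**Definition 4 (Minimax risk).** Let
$$R_T^{(d,h)}(t_0,\zeta)=\inf_{\tilde\theta}\ \sup_{\mathcal M_T^{(d,h)}(t_0,\zeta)}\mathbb E(\tilde\theta-\theta)^2,$$
where $\tilde\theta$ is a measurable function of the data that may depend on $b,e,t_0,\zeta,d,h$.

**Theorem 1 (Risk of the path estimator).** Let $d,h\ge2$, $t_0\ge1$, $\zeta\ge0$ and $T\ge1$. Put $\gamma=N-2$ if $d=2$, and $\gamma=N$ if $d\ge3$. Every experiment in $\mathcal M_T^{(d,h)}(t_0,\zeta)$ satisfies
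$$\mathbb E(\hat\theta_T-\theta)^2\lesssim\min\{1,\ t_0L^N\tau^{2\gamma-1}/T\}.$$

The lower bound places a perturbation at the far end of a chain of hidden contrasts.

**Definition 5 (Testing family).** Let $\omega_x$ be the uniform law on fiber $x$, and put $\ell=d(h-1)$. Choose orthonormal zero-sum rows $\phi_1,\dots,\phi_\ell$, with the first $h-1$ supported on fiber $d-1$, the next $h-1$ on fiber $d-2$, and so on. For $v\in[0,1]$, set
$$\phi_0=\omega_{d-1}-\omega_{d-2},\qquad\phi_{\ell+1}=v\phi_\ell.$$
Let $\Gamma$ be the stochastic matrix on $\mathcal X$ with $\Gamma_{xy}=1/3$ when $|x-y|=1$ and the remaining mass on the diagonal. With $c=1/\{30h(2\ell+1)\}$ and $\beta=\frac54(1-\alpha)$, define
$$U=\sum_{x,y}\Gamma_{xy}\mathbf 1_x\omega_y,\qquad V_v=\mathbf 1_{d-1}\phi_1+\sum_{i=1}^\ell\phi_i^{\mathsf T}(\phi_{i-1}+\phi_{i+1}),$$
$$W_v=\tfrac45\mathbf 1\omega_0+\tfrac15U+cV_v,\qquad P_v=(1-\beta)I+\beta W_v.$$
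Action $1$ moves the state by $P_v$. Every other action resets it to the law $\omega_0$. The reward is $Y_t=\mathbb 1\{X_t=d-1\}$, and the target policy always takes action $1$. The behavior policy either equals the target policy or takes action $1$ with probability $1/L$ and action $0$ otherwise. The start is stationary.

**Theorem 2 (Joint minimax rate).** Suppose:

- **(Alphabets.)** $d,h\ge2$.
- **(Mixing scale.)** $t_0\ge1$.
- **(Overlap.)** $\zeta\ge0$.
- **(Horizon.)** $T\ge1$.

For a binary observed state,
$$R_T^{(2,h)}(t_0,\zeta)\asymp\min\Big\{1,\ \frac{t_0\,L^{4h-2}\,\tau^{8h-9}}{T}\Big\}.\tag{2}$$
For $d\ge3$,
$$\min\Big\{1,\frac{t_0L^N\tau^{2N-3d+1}}T\Big\}\lesssim R_T^{(d,h)}(t_0,\zeta)\lesssim\min\Big\{1,\frac{t_0L^N\tau^{2N-1}}T\Big\}.\tag{3}$$

## 5 Discussion

For $d=h=2$ and $t_0\ge1$, formula (2) has three regimes. Each entry below is truncated at one.

| Overlap | Minimax risk |
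|---|---|
| $\zeta\le1/t_0$ | $t_0/T$ |
| $1/t_0\le\zeta\le1$ | $t_0^8\,\zeta^7/T$ |
| $\zeta\ge1$ | $t_0^8\,L^6/T$ |

In the first regime, evaluation costs no more than it does on-policy.

The word $0110010$ explains the last regime. In the testing family, its four switches give it probability of order $t_0^{-4}$ under the target dynamics started from $\omega_0$. The perturbation needs all six steps to become visible, and it changes this probability by order $vt_0^{-6}$. The word therefore contributes order $v^2t_0^{-8}$ to the chi-square divergence. Six consecutive target actions occur with probability $L^{-6}$.

The window length $N$ cannot be reduced in Lemmas 1 and 2. By Lemma 4, the realizations $(\omega_0,P_v,\mathbf 1_{d-1})$ with $v=0$ and $v=1$ have different values, yet they give the same law to every observed path with fewer than $N$ steps.

## 6 Limitations and future work

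For $d\ge3$, the bounds in (3) differ by a factor of up to $\tau^{3d-2}$. We do not know the correct power of $\tau$ there.

The dependence of the constants on $d$ and $h$ is not tracked, so the theorems do not cover alphabets that grow with $T$. For $t_0<1$, the upper bound at $t_0=1$ applies by inclusion of classes, but we claim no lower bound that matches it uniformly as $t_0\to0$.

CausalSmith [2026] also considers subclasses with a bounded stationary occupancy ratio. Theorem 1 applies to them, but we do not claim that its exponents remain sharp there.

Algorithm 1 requires $t_0$, $\zeta$ and $h$ as inputs, and its computational cost is not analyzed.

# Appendices

## A Proofs and verification scope

If $\mathrm{Dob}(P)\le1-\varepsilon$, then $P$ has $\ell_1$ norm at most $1-\varepsilon$ on the invariant space of zero-sum rows. Hence its eigenvalue $1$ is simple, and all other eigenvalues have modulus at most $1-\varepsilon$.

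In Lemmas 1 and 2, $0<\varepsilon<1$, and $(\nu,P,r)$ and $(\nu',P',r')$ are $\varepsilon$-contracting realizations. Their values are $\theta,\theta'$, and their moments satisfy $\operatorname{dist}_\varepsilon(p,p')\le\delta$.

### A.1 A value modulus for every observed alphabet

**Lemma 1 (General modulus).** $|\theta-\theta'|\lesssim\delta\varepsilon^{-N}$.

*Proof.* **1. Passing to a resolvent.** In $\mathbb R^{2n}$, put $\mathbf e_x=(\mathbf 1_x,\mathbf 1_x)$, $\mathbf r=(r,r')$ and
$$B=\varepsilon\{(1+\varepsilon)I-P\oplus P'\}^{-1},\qquad\tilde\nu=(\nu,-\nu')B^{-N}.$$
The Neumann series shows that $B$ is stochastic. Its $2n-2$ eigenvalues $z_i\ne1$ satisfy $|z_i|\le1/2$.

Let $a_k$ be the largest of the numbers $|\tilde\nu B^j\mathbf e_x|$ for $0\le j\le k$ and $x\in\mathcal X$, and $|\tilde\nu B^j\mathbf r|$ for $1\le j\le k$. Put $a=a_{2n}$. By Cayley–Hamilton, $a_{4n}\lesssim a$.

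The hypothesis gives $|p-p'|\le3\delta$ on $\mathcal I$. Summing over words shows that $\nu P^j\mathbf 1_x-\nu'P'^j\mathbf 1_x=O(\delta)$ for $j\le N$, and that $\nu P^jr-\nu'P'^jr'=O(\delta)$ for $j\le N-1$. Therefore $a_N\lesssim\delta\varepsilon^{-N}$.

**2. Reduction to $N$ steps.** Fix $k$ with $N<k\le2n$, and fix $f\in\{\mathbf e_0,\dots,\mathbf e_{d-1},\mathbf r\}$. Since $d+N+1=2n+1$, there is a nontrivial relation
$$\sum_{j=1}^{N+1}c_jB^jf=\sum_xb_x\mathbf e_x.$$
The $\mathbf e_x$ are indicators of disjoint sets. Hence some $c_j\neq0$, and $|b_x|\le\sum_j|c_j|$.

Given $M\ge1$, choose $i$ maximizing $|c_i|M^i$ and rescale so that $c_i=1$. Then $|c_j|\le M^N$ for $j<i$, and $|c_j|\le1/M$ for $j>i$. Multiplying the relation by $\tilde\nu B^{k-i}$ and then maximizing over $f$ gives
$$a_k\lesssim M^Na_{k-1}+a/M.$$
If $a>0$, optimizing over $M$ yields $a_k/a\lesssim(a_{k-1}/a)^{1/(N+1)}$. Iterating from $k=N+1$ to $2n$ gives $a\lesssim a_N$.

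**3. The stationary limit.** The polynomial $\psi(z)=\prod_i(z-z_i)/(1-z_i)$ has degree $2n-2$ and bounded coefficients. Both blocks of $\tilde\nu-(\pi,-\pi')$ sum to zero, so $\psi(B)$ annihilates this row. Thus $\theta-\theta'=\tilde\nu\psi(B)B\mathbf r=O(a)$. ∎

### A.2 The value modulus for a binary observed state

**Lemma 2 (Binary modulus).** If $d=2$, then $|\theta-\theta'|\lesssim\delta\varepsilon^{-(N-2)}$.

*Proof.* Here $n=2h$ and $N=2n-2\ge6$. Since $|\theta-\theta'|\le1$, we may assume $\delta\le c_0\varepsilon^2$ for a small constant $c_0\le1$. Put $G=P-I$ and $G'=P'-I$, and write $G_{xy}$ for the block from fiber $x$ to fiber $y$. Throughout, $\Delta$ denotes an unprimed expression minus its primed counterpart.

**1. Two scales.** Let $E_j$ be the sum of the $j\times j$ principal minors of $-(G\oplus G')$. We use the matrix-forest theorem [Chaiken, 1982]: the principal minor of $-G$ on a set of states is the total weight of the acyclic ways to give each of those states one outgoing edge. The weight is the product of the corresponding off-diagonal entries of $G$.

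Thus all these minors are nonnegative, and $E_j$ is the total weight of the forests with $j$ edges. Edge weights are at most one, and deleting edges preserves acyclicity. Hence $E_2\le E_1^2$, and $E_j\lesssim E_2$ for $j\ge2$. Define
$$\lambda=E_1,\qquad\sigma=E_2/E_1.$$

By symmetry, assume $-\operatorname{tr}G\le-\operatorname{tr}G'$. Then $E_2\ge\operatorname{tr}G\,\operatorname{tr}G'$ implies $-\operatorname{tr}G\le2\sigma$. The nonzero eigenvalues of $-G$ and $-G'$ have real part at least $\varepsilon$, so $-\operatorname{tr}G\ge3\varepsilon$. Consequently
$$\varepsilon\le\sigma\le\lambda\lesssim1,\qquad |G_{ij}|\le2\sigma,\qquad|G'_{ij}|\le\lambda.$$

Let $\mathcal Z$ and $\mathcal Z'$ be the products of the nonzero eigenvalues of $-G$ and $-G'$. The ratio $E_2/(\mathcal Z\mathcal Z')$ is the elementary symmetric polynomial of degree $N-2$ in the reciprocals of these $N$ eigenvalues, so it is $O(\varepsilon^{-(N-2)})$. It therefore suffices to prove
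$$\mathcal Z\mathcal Z'\,|\theta-\theta'|\lesssim\delta\lambda\sigma.\tag{4}$$

**2. Bounds for individual words.** Write
$$\Delta(w,f)=\Delta\big(\nu D_{x_0}GD_{x_1}\cdots GD_{x_k}f\big).$$
Since $G\mathbf 1=G'\mathbf 1=0$, every nonempty word $u$ satisfies
$$\Delta(u0,\mathbf 1)=-\Delta(u1,\mathbf 1).\tag{5}$$

A *run* is a maximal block of equal letters. A *shortening* of $w$ is obtained by deleting zero or more letters while keeping every run nonempty. Let $\bar p(w)$ be the largest value of $p(\tilde w,\mathbf 1)$ over shortenings $\tilde w$.

Since $\delta\le\varepsilon^2$, we have $|p-p'|\le3\delta\sqrt{p+\varepsilon^4}$ on $\mathcal I$. Also $p(w,r)\le p(w,\mathbf 1)$. Expanding $G_{xx}=P_{xx}-I$ therefore gives, for $(w,f)\in\mathcal I$ with $j$ switches,
$$|\Delta(w,f)|\lesssim\delta\sqrt{\bar p(w)+\sigma^4}\lesssim\delta\,\sigma^{\min(j,4)/2}.\tag{6}$$
The last inequality holds because each switch has conditional probability at most $2\sigma$ under $P$.

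If, in addition, two runs of $w$ each have at least $h+1$ letters, then
$$|\Delta(w,f)|\lesssim\lambda\,\delta\,\sigma^{\min(j,4)/2}.\tag{7}$$
To see this, let $y$ and $y'$ be the letters of these runs. Each run contributes an $h$-th power of a diagonal block. In both realizations, replace the first power by the characteristic polynomial of $G_{yy}$, and the second by that of $G'_{y'y'}$, each evaluated at the block in question. By Cayley–Hamilton, the first replacement kills the unprimed product and the second kills the primed product. Expanding expresses $\Delta(w,f)$ through proper shortenings with coefficients $O(\lambda)$, and (6) applies to these.

**3. A determinantal identity.** For $s=(s_0,s_1)$, let $\chi(s)$ and $J(s)$ be the determinant and adjugate of $s_0D_0+s_1D_1-G$. Then $\chi(0)=0$ and $J(0)=\mathcal Z\mathbf 1\pi$, and likewise for the primed realization.

Let $|w|_x$ count the letters $x$ in $w$. For large $|s_0|$ and $|s_1|$, the Neumann series gives
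$$F_f(s):=\Delta(\nu Jf/\chi)=\sum_w\Delta(w,f)\,s_0^{-|w|_0}s_1^{-|w|_1}.$$
Fix $x\in\{0,1\}$ and a state $i$ in fiber $1-x$. Define the polynomials $\mathcal U=\chi'\cdot(J\mathbf 1_x)_i$ and $\mathcal V=\chi'\cdot(Jr)_i$. Then
$$\mathcal UF_r-\mathcal VF_{\mathbf 1_x}=\frac{\chi'}{\chi}\Big[(J\mathbf 1_x)_i\,\nu Jr-(Jr)_i\,\nu J\mathbf 1_x\Big]-\Big[(J\mathbf 1_x)_i\,\nu'J'r'-(Jr)_i\,\nu'J'\mathbf 1_x\Big].$$

The first bracket is a linear combination of $2\times2$ minors of $J$. By Jacobi's identity, each $2\times2$ minor of an adjugate is, up to sign, the determinant times a complementary minor. The right side is therefore a polynomial in $s$, and its first term vanishes at $s=0$. Comparing constant terms gives
$$\mathcal Z\mathcal Z'\,(\theta\,\pi'\mathbf 1_x-\theta'\,\pi\mathbf 1_x)=\sum_w\mathcal U_w\Delta(w,r)-\sum_{w\text{ ending in }x}\mathcal V_w\Delta(w,\mathbf 1),\tag{8}$$
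where the subscript $w$ selects the coefficient of $s_0^{|w|_0}s_1^{|w|_1}$. The left sides for $x=0,1$ add up to $\mathcal Z\mathcal Z'(\theta-\theta')$.

We next bound the coefficients. The polynomial $\chi'$ has degree at most $h$ in each variable. Its coefficients of total degree $n-j$ lie in $[0,E_j]$. They are thus $O(1)$, $O(\lambda)$ and $O(\lambda\sigma)$ for $j=0$, $j=1$ and $j\ge2$, respectively.

The cofactor $J_{ik}$ has degree at most $h$ in each variable, and degree at most $h-1$ in $s_y$ if $i$ or $k$ lies in fiber $y$. Its coefficients of total degree $n-1-j$ are homogeneous of degree $j$ in $G$, so they are $O(\sigma^j)$. It follows that:

- $\mathcal U_w=0$ unless $|w|_0,|w|_1\le2h-1$. It is $O(\sigma)$ for words with $N$ letters and $O(\lambda\sigma)$ for shorter words.
- $\mathcal V_w=0$ unless $|w|_x\le2h$ and $|w|_{1-x}\le2h-1$. It is $O(1)$ for $N+1$ letters, $O(\lambda)$ for $N$ letters, and $O(\lambda\sigma)$ for shorter words.

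In particular, every index occurring in (8) belongs to $\mathcal I$.

**4. Bounding the terms of (8).** We show that each term is $O(\delta\lambda\sigma)$. For words with fewer than $N$ letters, this follows from (6). Three kinds of terms remain.

*Reward terms with $N$ letters.* Each letter occurs $2h-1\ge h+1$ times. If there are at least two switches, use (6). If there is one, use (7). In either case $|\Delta(w,r)|\lesssim\delta\lambda$, as required.

*Path terms with $N$ letters.* Each letter occurs at least $2h-2\ge2$ times. A word with only one switch therefore ends in a stay, which (5) converts to a second switch. Thus $|\Delta(w,\mathbf 1)|\lesssim\delta\sigma$, as required.

*Path terms with $N+1$ letters.* Here $w=ux$, and each letter occurs $2h-1$ times in $u$. By (5), we may append either letter to $u$.

- If $u$ has at least three switches, append a switch. Then (6) gives $O(\delta\sigma^2)$.
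- If $u$ has one switch, append a switch. Then (7) gives $O(\delta\lambda\sigma)$.
- If $u$ has two switches, append a stay. This gives $y^a\,\bar y^{\,2h-1}y^{2h-a}$, where $\bar y=1-y$. Unless $a=h$, (7) gives $O(\delta\lambda\sigma)$.

After relabeling the fibers, it remains to prove
$$|\Delta(0^h1^{2h-1}0^h,\mathbf 1)|\lesssim\delta\lambda\sigma.\tag{9}$$

**5. The remaining word when entry is rare.** Let $\nu_0$ be the restriction of $\nu$ to fiber $0$, and put $\kappa=\nu_0G_{01}\mathbf 1=p(01,\mathbf 1)$. Suppose $\kappa\le\lambda^2$.

Use (5) to pass to the word $0^h1^{2h-1}0^{h-1}1$. For $j<h$ we have $P_{00}^j=I+O(\sigma)$, so $\nu_0P_{00}^jP_{01}\mathbf 1\lesssim\kappa+\sigma^2$. Two further switches follow, so $\bar p\lesssim(\kappa+\sigma^2)\sigma^2\lesssim\lambda^2\sigma^2$. Now (6) gives (9).

**6. The remaining word when entry is not rare.** Suppose $\kappa>\lambda^2$. By (6), $|\kappa-\kappa'|\lesssim\delta\sqrt\kappa$. Since $\delta\le c_0\sqrt\kappa$, a small enough $c_0$ ensures $\kappa'\ge\kappa/2$. In each realization define
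$$\mu=\nu_0G_{01}/\kappa,\qquad u=\nu_0G_{00}^{h-1}G_{01},\qquad g=G_{10}G_{00}^{h-1}\mathbf 1.$$
The row $\mu$ is a probability law on fiber $1$. The left side of (9) is $|\Delta(uG_{11}^{2h-2}g)|$. For $0\le k\le2h-2$,
$$\begin{aligned}|\Delta(uG_{11}^kg)|&\lesssim\delta\sigma,&|\Delta(uG_{11}^k\mathbf 1)|&\lesssim\delta,\\ |\Delta(\mu G_{11}^kg)|&\lesssim\delta\sigma/\lambda,&|\Delta(\mu G_{11}^k\mathbf 1)|&\lesssim\delta/\lambda.\end{aligned}\tag{10}$$
The first line follows from (6). For the second line, use $\sqrt\kappa>\lambda$ and the identity
$$\kappa'\Delta(\mu f)=\Delta(\nu_0G_{01}f)-(\mu f)(\kappa-\kappa').$$
For $f=G_{11}^k\mathbf 1$, the word $01^{k+1}$ has $\bar p\le\kappa$, so the right side is $O(\delta\sqrt\kappa)$. For $f=G_{11}^kg$, (5) leads to the word $01^{k+1}0^{h-1}1$, which has $\bar p\lesssim\kappa\sigma^2$. Also $\mu f=O(\sigma)$, so the right side is $O(\delta\sigma\sqrt\kappa)$. This proves (10).

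The matrix $S=G_{11}/\lambda$ is bounded in both realizations. Write $\langle a,f\rangle=a(I-zS)^{-1}f$, a formal power series in $z$, and set
$$\Phi=\langle u,g\rangle-\frac{\langle u,\mathbf 1\rangle\langle\mu,g\rangle}{\langle\mu,\mathbf 1\rangle}.$$

We first show that $\Phi$ obeys a short recurrence. Let $\Pi=I-\mathbf 1\mu$ and $y=u\Pi(I-zS\Pi)^{-1}$. Then $y=(u+zyS)\Pi$. Hence $y\mathbf 1=0$, and $y=(u-q\mu)(I-zS)^{-1}$ for some scalar series $q$. These two facts force $q=\langle u,\mathbf 1\rangle/\langle\mu,\mathbf 1\rangle$, so
$$\Phi=yg=\sum_kz^k\,u\Pi(S\Pi)^kg.$$
The rows $u\Pi(S\Pi)^k$ lie in the zero-sum space, which has dimension $h-1$ and is invariant under the bounded matrix $S\Pi$. Multiply the characteristic polynomials of the two realizations on this space. The product is a monic recurrence of order $2h-2$, with bounded coefficients, satisfied by the coefficients of $\Delta\Phi$.

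We now compare $\Delta\Phi$ with $\Delta\langle u,g\rangle$. Let $\|\cdot\|$ be the sum of the absolute coefficients through degree $2h-2$, which is submultiplicative. With $\eta=\delta\sigma\lambda^{3-2h}$, (10) gives
$$\|\Delta\langle u,\mathbf 1\rangle\|\lesssim\frac\eta{\sigma\lambda},\qquad\|\Delta\langle\mu,\mathbf 1\rangle\|\lesssim\frac\eta{\sigma\lambda^2},\qquad\|\Delta\langle\mu,g\rangle\|\lesssim\frac\eta{\lambda^2}.$$
Since $h\ge2$, we have $\|\langle\mu,g\rangle\|\lesssim\sigma^2$ in the unprimed realization and $\|\langle u,\mathbf 1\rangle\|\lesssim\lambda^2$ in the primed one. In both, $\langle\mu,\mathbf 1\rangle$ has constant term one and bounded norm, so its reciprocal has bounded norm.

Change the factors $\langle u,\mathbf 1\rangle$, $1/\langle\mu,\mathbf 1\rangle$ and $\langle\mu,g\rangle$ from unprimed to primed, in that order. This gives
$$\|\Delta\Phi-\Delta\langle u,g\rangle\|\lesssim\frac\eta{\sigma\lambda}\,\sigma^2+\lambda^2\,\frac{\eta}{\sigma\lambda^2}\,\sigma^2+\lambda^2\,\frac\eta{\lambda^2}\lesssim\eta.$$

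By (10), the coefficients of $\Delta\langle u,g\rangle$ through degree $2h-3$ are $O(\eta)$. The same is then true of $\Delta\Phi$, and the recurrence extends this bound to degree $2h-2$. Transferring back to $\Delta\langle u,g\rangle$ gives
$$|\Delta(uG_{11}^{2h-2}g)|\lesssim\lambda^{2h-2}\eta=\delta\lambda\sigma.$$
This proves (9), and hence (4). ∎

### A.3 Path moments and trajectory dependence

We compare $\hat p$ with a realization started from the unobserved empirical law of the states at which the windows begin. This keeps slow behavior mixing out of the main variance term.

**Lemma 3 (Sampling error).** Consider an experiment in the class, and suppose $n_T\ge1$ in Algorithm 1. Let $\hat\nu$ be the empirical law of $S_{1+iNm}$, $0\le i<n_T$. Let $p^\circ$ be the moments of $(\hat\nu,P_e^m,r_e)$. There is an event $\mathcal E$ with
$$\Pr(\mathcal E^c)\lesssim\frac1{n_T\varepsilon^5},\qquad\mathbb E\big[\operatorname{dist}_\varepsilon(\hat p,p^\circ)^2\,\mathbb 1_{\mathcal E}\big]\lesssim\frac{L^{Nm}}{n_T}.$$

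*Proof.* Fix $(w,f)\in\mathcal I$. Put $\varphi=D_{x_0}P_e^mD_{x_1}\cdots P_e^mD_{x_k}f$, which takes values in $[0,1]$, and let $\bar\varphi=\pi_b\varphi$.

For any state function $g$, Assumptions 1, 2 and 4 give
$$\mathbb E[\rho_tg(S_{t+1})\mid\mathcal F_t^-]=(P_eg)(S_t),\qquad\mathbb E[\rho_tY_t\mid\mathcal F_t^-]=r_e(S_t).$$
Iterating yields $\mathbb E[Z_t(w,f)\mid\mathcal F_t^-]=\varphi(S_t)$. The score lies in $[0,L^{Nm}]$ and is $\mathcal F^-_{t+Nm}$-measurable. Thus $\hat p-p^\circ$ is an average of martingale differences, and
$$\mathbb E(\hat p-p^\circ)^2\le L^{Nm}\bar\varphi/n_T.$$

Assumptions 3 and 5 give $\operatorname{Cov}(\varphi(S_t),\varphi(S_{t+j}))\le\bar\varphi\alpha^j$. Hence $p^\circ$ has mean $\bar\varphi$ and variance at most $2\bar\varphi/(n_T\varepsilon)$. By Chebyshev's inequality, the event $p^\circ+\varepsilon^4\ge(\bar\varphi+\varepsilon^4)/2$ fails with probability at most $8/(n_T\varepsilon^5)$. On this event,
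$$\Big(\sqrt{\hat p+\varepsilon^4}-\sqrt{p^\circ+\varepsilon^4}\Big)^2\le\frac{2(\hat p-p^\circ)^2}{\bar\varphi+\varepsilon^4}.$$
Let $\mathcal E$ be the intersection of these events over $\mathcal I$, and sum the bounds. ∎

### A.4 The testing family

**Lemma 4 (Membership, separation and divergence).** Let $t_0\ge1$, $\zeta\ge0$ and $v\in[0,1]$. Put $\Lambda=2N-3d+2$ and $\Psi=t_0L^N\tau^{\Lambda-1}$. The family in Definition 5 has the following properties.

- **(Membership.)** With either behavior policy, it belongs to $\mathcal M_T^{(d,h)}(t_0,\zeta)$.
- **(Separation.)** Its target values satisfy $\theta_v-\theta_0\gtrsim v$.
- **(Paths.)** Let $Q_v^k$ be the law of the observed path over $k$ steps of $P_v$ started from $\omega_0$. Then $Q_v^k=Q_0^k$ for $k<N$. For some $C_1=C_1(d,h)\ge1$ and all $k$,
$$\chi^2(Q_v^k\,\|\,Q_0^k)\lesssim v^2(k\beta)^\Lambda e^{C_1k\beta}.\tag{11}$$
- **(Trajectories.)** For one of the two behavior policies, chosen independently of $v$, the laws $\mathbb P_v$ of the data satisfy $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\lesssim v^2(1+T/\Psi)$.

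*Proof.* **1. Membership.** Since $t_0\ge1$, we have $\beta<4/5$ and $\beta\asymp1/t_0$. The matrix $V_v$ has zero row sums and entries of modulus at most $2\ell+1$. It is supported on pairs of equal or adjacent fibers, where $U\ge1/(3h)$. Hence $|cV_v|\le U/10$ entrywise.

It follows that $W_v$ is stochastic and irreducible, with support independent of $v$. Also $P_v\ge(1-\alpha)\mathbf 1\omega_0$, so $\mathrm{Dob}(P_v)\le\alpha$. Mixing $P_v$ with the reset preserves this bound. The other assumptions hold by construction.

**2. Separation.** Let $\pi_v$ be the stationary law of $W_v$, which is also that of $P_v$. Then $\theta_v=\pi_v\mathbf 1_{d-1}$ and
$$\pi_v(I-U/5)=\tfrac45\omega_0+c\,\pi_vV_v.\tag{12}$$
Put $y_i=\pi_v\phi_i^{\mathsf T}$ for $1\le i\le\ell$. Let $\Xi_v$ be the adjacency matrix of the path on $1,\dots,\ell$, with a loop of weight $v$ at $\ell$. Multiplying (12) by each $\phi_i^{\mathsf T}$ gives $y=c\theta_v(1,0,\dots,0)+c\,y\Xi_v$. Thus
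$$y_1=c\,\theta_v\,g(v),\qquad g(v)=\sum_{k\ge0}c^k(\Xi_v^k)_{11}.$$
All walks have nonnegative weight. The walk that goes to $\ell$, loops once and returns shows that $g(v)-g(0)\ge c^{2\ell-1}v$.

The column $f=(I-U/5)^{-1}\mathbf 1_{d-1}$ is constant on fibers. Its Neumann series gives $\omega_0f\ge15^{1-d}$ and $\phi_0f\ge3/4$. Multiplying (12) by $f$ gives $\theta_v=\frac45\omega_0f+c\,y_1\phi_0f$, so
$$\theta_v=\frac{\frac45\,\omega_0f}{1-c^2g(v)\,\phi_0f}.$$
The denominator lies in $(0,1]$. Therefore $\theta_v-\theta_0\gtrsim g(v)-g(0)\gtrsim v$.

**3. Words that detect $v$.** Let $q_v(w)$ be the probability of the word $w$ under $W_v$ started from $\omega_0$. The rows $\omega_x$ and $\phi_1,\dots,\phi_\ell$ form a basis, and each is supported on one fiber. They satisfy
$$\omega_xW_v=\tfrac45\omega_0+\tfrac15\sum_y\Gamma_{xy}\omega_y+c\,\mathbb 1\{x=d-1\}\phi_1,\qquad\phi_iW_v=c(\phi_{i-1}+\phi_{i+1}).$$
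Hence $q_v(w)$ is a sum over walks on this basis with fiber sequence $w$. The walks start at $\omega_0$. They end at some $\omega_x$, because $\phi_i\mathbf 1=0$.

A walk whose weight depends on $v$ must climb to $\omega_{d-1}$, enter $\phi_1$, travel to $\phi_\ell$, take the loop, return to $\phi_1$ and leave. This takes at least $(d-1)+2(\ell-1)+3=N$ steps. The entry, the loop, and at least $\ell-d$ steps in each direction are stays.

Thus $q_v(w)=q_0(w)$ unless $w$ has at least $N$ steps and at least $2(\ell-d)+2=N-3d+2$ stays. For any word with $k$ steps, telescoping gives $|q_v(w)-q_0(w)|\lesssim kv$.

**4. Path divergence.** Put $\tilde\beta=\beta/(1-\beta)$ and $z=k\tilde\beta\le5k\beta$. Let $w$ be a word with $k$ steps and $j$ switches in the common support of the laws $Q_v^k$. From any state, a stay has probability at least $1-\beta$, and a permitted switch has probability at least $\beta/30$. So
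$$Q_0^k(w)\ge(1-\beta)^k(\tilde\beta/30)^j.$$

Expand $P_v=(1-\beta)(I+\tilde\beta W_v)$ along $w$. Every switch uses $W_v$. By Step 3, a term in which $i$ stays use $W_v$ depends on $v$ only if
$$i\ge i_j:=\max\{N-3d+2,\ N-j\}.$$
In particular, $Q_v^k=Q_0^k$ for $k<N$. Using $i+j\le2^{i+j}$,
$$|Q_v^k(w)-Q_0^k(w)|\lesssim v(1-\beta)^k\sum_{i\ge i_j}\binom{k-j}i(i+j)\tilde\beta^{i+j}\le v(1-\beta)^k(2\tilde\beta)^j(2z)^{i_j}e^{2z}.$$
There are at most $(dk)^j/j!$ such words. Hence
$$\chi^2(Q_v^k\|Q_0^k)\lesssim v^2e^{4z}\sum_{j\ge0}\frac{(120dz)^j}{j!}(2z)^{2i_j}.$$
We have $i_j\le N$ and $j+2i_j\ge\Lambda$. The sum is therefore $O(z^\Lambda)$ for $z\le1$ and $O(z^{2N}e^{120dz})$ for $z>1$. This proves (11).

**5. Trajectories when $\zeta\ge2C_1\beta$.** Take $b(1\mid x)=1/L$ and put $\bar\zeta=\min\{\zeta,1\}$. Then $\beta\le\bar\zeta$, $\tau\asymp\bar\zeta/\beta$ and $1-1/L\le\bar\zeta$.

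Extend the stationary process to all integer times. The actions are i.i.d., with a law free of $v$. Given the actions, the observed segments between consecutive resets are independent, and a segment containing $k$ target actions has law $Q_v^k$. Such a segment has $k+1$ states, so the expected number of them meeting $\{1,\dots,T\}$ is $(T+k)(1-1/L)^2L^{-k}$.

The data are a function of the actions and the segments meeting $\{1,\dots,T\}$. Data processing, the inequality $\mathrm{KL}\le\chi^2$ and (11) give
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\lesssim v^2\bar\zeta^{\,2}\beta^\Lambda\sum_{k\ge N}(T+k)k^\Lambda L^{-k}e^{C_1k\beta}.$$
For $k\ge N$ we have $L^{-k}e^{C_1k\beta}\lesssim L^{-N}e^{-\bar\zeta(k-N)/2}$. Summing,
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\lesssim v^2L^{-N}(\beta/\bar\zeta)^\Lambda(T\bar\zeta+1)\lesssim v^2(T/\Psi+1).$$

**6. Trajectories when $\zeta<2C_1\beta$.** Now $L\lesssim1$ and $\tau\lesssim1$, so $\Psi\asymp t_0$. Take $b=e$ and reveal the hidden states.

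The law $\pi_0$ is positive and depends only on $d,h$. By (12), $\pi_v=\frac45\omega_0(I-U/5-cV_v)^{-1}$, where $U/5+cV_v$ is nonnegative with row sums $1/5$. Thus $\pi_v-\pi_0=O(v)$ and $\chi^2(\pi_v\|\pi_0)\lesssim v^2$.

Wherever $P_v$ and $P_0$ differ, the difference is $O(\beta v)$ and $P_0\ge\beta/(30h)$. Each row therefore has chi-square divergence $O(\beta v^2)$. The chain rule gives
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\lesssim v^2(1+T\beta)\lesssim v^2(1+T/\Psi).\qquad∎$$

**Verification scope.** The proofs have not been machine-checked. Their external inputs are the matrix-forest theorem and Jacobi's identity, both stated where used, and standard facts from linear algebra and information theory. They do not rely on (1).

## B Proofs of the main results

*Proof of Theorem 1.* The loss is at most one. If $n_T=0$, then $T\le Nm\le Nt_0$ and the claim follows. Suppose $n_T\ge1$.

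The realization $(\hat\nu,P_e^m,r_e)$ is $\varepsilon$-contracting and has value $\theta$. The selection in Algorithm 1 is measurable, because it uses countably many continuous objectives. By the triangle inequality, the selected moments $p^*$ satisfy
$$\operatorname{dist}_\varepsilon(p^*,p^\circ)\le2\operatorname{dist}_\varepsilon(\hat p,p^\circ)+1/T.$$
On the event $\mathcal E$ of Lemma 3, apply Lemma 2 if $d=2$ and Lemma 1 otherwise. Off $\mathcal E$, bound the loss by one. Since $2\gamma\ge8$,
$$\mathbb E(\hat\theta_T-\theta)^2\lesssim\varepsilon^{-2\gamma}\Big(\frac{L^{Nm}}{n_T}+\frac1{T^2}\Big)+\frac1{n_T\varepsilon^5}\lesssim\frac{L^{Nm}}{n_T\,\varepsilon^{2\gamma}}.$$
The choice of $m$ gives
$$L^m\le\exp(1)L,\qquad\varepsilon\ge\frac m{2t_0},\qquad\frac{t_0}m\le2\tau,\qquad n_T\ge\frac T{2Nm}.$$
The risk is therefore $O\big(t_0L^N(t_0/m)^{2\gamma-1}/T\big)=O(t_0L^N\tau^{2\gamma-1}/T)$. ∎

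*Proof of Theorem 2.* Theorem 1 gives both upper bounds. For $d=2$, we have $N=4h-2$ and $2\gamma-1=8h-9$.

For the lower bounds, apply Lemma 4 with $v^2=c_2\min\{1,\Psi/T\}$. Choose the constant $c_2\le1$ so that $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le1/8$. By Pinsker's inequality, the total-variation distance is at most $1/4$.

The two experiments have the same policies, so any estimator $\tilde\theta$ is the same function of the data in both. With $s=(\theta_v-\theta_0)/2$,
$$\mathbb P_0(|\tilde\theta-\theta_0|\ge s)+\mathbb P_v(|\tilde\theta-\theta_v|\ge s)\ge\tfrac34.$$
One of the two risks is thus at least
$$\tfrac38s^2\gtrsim\min\{1,\ t_0L^N\tau^{2N-3d+1}/T\}.$$
This proves the lower bound in (3). For $d=2$, the exponent $2N-3d+1$ equals $8h-9$, which completes the proof of (2). ∎

## References

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics* 5, 445–463.

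Blackwell, D. and Koopmans, L. (1957). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics* 28, 1011–1015.

CausalSmith (2026). Public manuscript on the minimax rate of stationary policy evaluation with binary hidden states. https://causalsmith.org/papers/stat_pomdp_binaryhidden_rate_v1

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods* 3, 319–329.

Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics* 30, 688–697.

Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. *Mathematics of Computation* 23, 221–230.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51, 1561–1585.

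Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

Mori, H. (1965). Transport, collective motion, and Brownian motion. *Progress of Theoretical Physics* 33, 423–455.

Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.

Uehara, M. et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *Advances in Neural Information Processing Systems* 36.

Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. *Advances in Neural Information Processing Systems* 37.
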